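# Learning-augmented group fair $k$-center: how many centers does it take to beat ratio 3?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given predicted cluster labels with error rate $\gamma<1/2$, sampling one center per predicted cluster gives a 2-approximation with 1 violation for group fair $k$-center, but its success probability is only guaranteed to be $(1-\gamma)^k$. Opening $O(k+k\log k/\log(1/\gamma))$ centers makes this probability constant. We prove that this number of centers, as a function of $k$ and $\gamma$, is optimal up to a constant factor for polynomial-time algorithms, unless 3SAT has randomized $2^{O(N^\eta)}$-time algorithms for every $\eta>0$. The lower bound applies to every ratio below 3 and to additive violation $n^{1-\delta}$. For fixed $\gamma$, beating ratio 3 with $o(k\log\log k)$ centers is NP-hard. The hard instances use general metrics and an unbounded number of disjoint groups.

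## 1 Introduction

The group fair $k$-center (GFkC) problem asks for $k$ clusters of minimum radius in which the share of every color lies between given bounds. Bercea *et al.* [2] gave a 3-approximation with 1 violation. The work [1] lowers the ratio to 2 by using an auxiliary clustering with label error rate $\gamma$. Its algorithm samples one center from each auxiliary cluster and succeeds with probability at least $(1-\gamma)^k$.

The natural remedy for this small probability is to sample $t$ points per auxiliary cluster and open all of them. This works once $\gamma^t\le 1/(2k)$. One might hope that an algorithm which looks at the distances, such as the heuristic LA-GREEDY of [1], needs far fewer centers.

We show that this is not so in general metrics when the number of colors is part of the input. Assume that, for some $\eta>0$, 3SAT on formulas of size $N$ has no randomized $2^{O(N^\eta)}$-time algorithm. Then a polynomial-time algorithm with $tk$ centers can beat ratio 3 only if $\gamma^t\le k^{-\Omega(1)}$. Under this assumption:

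- The number of centers needed is $\Theta(k+k\log k/\log(1/\gamma))$ with a predictor, and $\Theta(k\log k)$ without one.
- With exactly $k$ centers, the ratio 3 of [2] remains optimal even when the error rate is $k^{-a}$, for a small constant $a>0$.

Under the randomized Exponential Time Hypothesis (ETH), we also show that for fixed $\gamma$ the success probability of [1] cannot be raised to $2^{-k^{1-\eta}}$ in polynomial time. This holds for every $\eta\in(0,1)$, even with $o(k\log k)$ centers.

## 2 Preliminaries and oversampling

An instance of GFkC consists of a metric space $(C,d)$ with $n$ points, an integer $k<n$, a partition of $C$ into $m$ color classes $C_h$ ($h\in H$), and bounds $0\le\beta_h\le\alpha_h\le1$. A solution is a set $S\subseteq C$ of centers with a mapping $\phi:C\to S$. Its cost is $\max_v d(v,\phi(v))$. It has *additive violation* $\lambda$ if every cluster $O$ and color $h$ satisfy
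$$\beta_h|O|-\lambda\le |O\cap C_h|\le\alpha_h|O|+\lambda ,$$
and it is *fair* if this holds with $\lambda=0$. Let $\tau_f$ be the least cost of a fair solution with $k$ centers. The exact case $\alpha_h=\beta_h=|C_h|/n$ is called EGFkC.

A solution has *1 violation* [2] if its cluster sizes and color counts are those of a fractional fair assignment, each rounded up or down. This implies additive violation 2.

An auxiliary clustering $(P_1,\dots,P_k)$ has *label error rate* $\gamma$ if some optimal fair clustering $(P_1^*,\dots,P_k^*)$ satisfies
$$|P_i\cap P_i^*|\ge(1-\gamma)\max(|P_i|,|P_i^*|)\qquad\text{for all } i\in[k].$$

Throughout, $\delta\in(0,1)$ is an arbitrary constant. The integer $t=t(k)\ge1$ and the rate $\gamma=\gamma(k)\in(0,1/2)$ are computable in time polynomial in $k$.

**Definition 1.** A *$(t,\gamma)$-algorithm* receives an instance and an auxiliary clustering with label error rate $\gamma$. With probability at least $1/2$, it returns a solution with at most $tk$ centers, cost less than $3\tau_f$, and additive violation $\max\{2,n^{1-\delta}\}$.

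The following upper bound is a simple extension of [1]. It is the benchmark for our lower bound.

**Theorem 1.** *There is an algorithm, polynomial in $n$ and $t$, that opens at most $tk$ centers and, with probability at least $(1-\gamma^t)^k$, has cost at most $2\tau_f$ and 1 violation. For $t=\lceil\log(2k)/\log(1/\gamma)\rceil$ this probability is at least $1/2$. Without an auxiliary clustering, $\lceil k\ln(2k)\rceil$ centers give the same cost and violation with probability at least $1/2$.*

## 3 The lower bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every $\eta\in(0,1)$, in general metrics with the number of colors part of the input.*

1. *If $\gamma^{-t}\le(\log k)^c$ for all large $k$, then a polynomial-time $(t,\gamma)$-algorithm implies NP = RP. A deterministic one implies P = NP.*
2. *If $\gamma^{-t}\le k^{c\eta}$ for all large $k$, then a polynomial-time $(t,\gamma)$-algorithm implies a randomized $2^{O(N^\eta)}$-time algorithm for 3SAT.*
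3. *If $\gamma^{-t}\le k^{c\eta}$ for all large $k$, then a $(t,\gamma)$-algorithm with running time $2^{k^{1-\eta}}n^{O(1)}$ refutes randomized ETH.*

*All three statements remain true for algorithms that handle only EGFkC, or only instances with $\beta_h=0$ and a common upper bound $\alpha$.*

**Corollary 1.** *Suppose that 3SAT has no randomized $2^{O(N^\eta)}$-time algorithm, for some $\eta\in(0,1)$. Then every polynomial-time $(t,\gamma)$-algorithm has $t>c\eta\log k/\log(1/\gamma)$ for infinitely many $k$. Hence both center bounds of Theorem 1 are optimal up to constant factors.*

The corollary follows from part 2. For algorithms that use no predictor, take $\gamma=1/3$. The claim on success probability in Section 1 follows from part 3, by repeating the algorithm and keeping its cheapest valid output.

### 3.1 Two gap problems

Call a point a *candidate* if it could be an optimal center. A center within distance $\tau_f$ of a candidate can serve that candidate's whole cluster at radius $2\tau_f$. A hard instance must therefore keep some candidates away from all $tk$ centers of the algorithm, although the $k$ optimal centers are close to every point.

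We use two gap problems for this purpose.

- A set cover problem (Lemma 2) ensures that most of the clusters which encode variables keep at least one candidate with no center nearby.
- A satisfiability problem over a large domain (Lemma 3) ensures that losing one value for half of the variables already destroys some clause.

### 3.2 The clustering instance

Each value of each variable becomes a candidate, and each clause gives rise to colors. A clause color is in surplus at a *depot*, and the surplus can be removed through the candidates of that clause. Centers placed inside the depot can also remove some of it. We therefore repeat every clause at $\Omega(k)$ depots, and make the surplus larger than $O(t)$ centers can absorb.

**Theorem 3.** *There are an absolute constant $c_0$ and a function $\nu(N)=N^{1+o(1)}\ge N$ with the following property. Let $\psi$ be a 3CNF formula of size $N$. Let $t\ge1$, $q\ge3$ and $k$ be integers with $Q:=q^{c_0t}\le N$ and $k\ge\nu(N)Q$.*

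*In deterministic time $k^{O(1)}2^{O(Q)}$ one can construct an instance with $m$ colors of equal size, $\alpha_h=1/m$ and any $\beta_h\in[0,1/m]$, together with an auxiliary clustering of label error rate $1/q$, such that:*

- *if $\psi$ is satisfiable, then $\tau_f=1$;*
- *otherwise, every solution with at most $tk$ centers and cost less than 3 has a cluster $O$ and a color $h$ with $|O\cap C_h|>|O|/m+n^{1-\delta}$.*

*The constants in the running time depend on $\delta$.*

## 4 Conclusion

Under the assumption of Corollary 1, uniform sampling from the auxiliary clusters opens an optimal number of centers, up to a constant factor. We do not determine that constant, and our bounds say nothing about a fixed number of colors.

The instances for part 1 of Theorem 2 have $n=k^{O(1)}$, while those for parts 2 and 3 may have $n$ superpolynomial in $k$. For fixed $\gamma$ and $n=k^{O(1)}$, the right factor $t$ lies between $\Omega(\log\log k)$ and $O(\log k)$ unless NP = RP. We leave this gap open.

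# Online Resource

## ■ A Related Work

The label predictor model is due to Ergun *et al.* [3], and Nguyen *et al.* [4] improved its guarantees for $k$-means and $k$-median. Ergun *et al.* and Fan and Shin [5] proved ETH-based lower bounds for algorithms that make few queries to the predictor. In our setting the algorithm sees every label. The work [1] brought the model to GFkC and EGFkC. It gives no approximation bound for LA-GREEDY. By Theorem 2, no deterministic polynomial-time rule for choosing the centers guarantees a ratio below 3, unless P = NP.

Fair clustering was initiated by Chierichetti *et al.* [6]. Ratio 3 with constant additive violation was obtained in [2, 7, 8]. Bercea *et al.* [2] also proved hardness of ratio $3-\epsilon$ for assigning points to *fixed* centers with *no* violation. When the centers are free, the groups are disjoint and violation is allowed, the best published lower bound we know of is the factor 2 inherited from $k$-center [9]. Goyal and Jaiswal [10] obtained ratio 2 in FPT time, starting from a bicriteria solution of unconstrained $k$-center. The predictor-free part of Theorem 1 uses their idea.

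Two recent factor-3 lower bounds concern other problems. Thejaswi [11] treats data summarization fairness, which restricts the colors of the centers. Cheng *et al.* [12] treat fair $k$-means with fractional assignments and at most $k$ centers.

Our reduction starts from the PCP of Moshkovitz and Raz [13]. Lemma 2 is the set cover reduction of Lund and Yannakakis [15] with universal sets [16], arranged in small blocks. Lemma 3 uses the standard second-moment list-decoding argument for the Hadamard code. Its setting, in which one symbol is excluded per coordinate, is the one studied by Elias [17]. The main new ingredient is the clustering instance of Section D.

## ■ B Missing Details of Section 2

We use the rounding theorem of [2], which is also Lemma 3 of [1]. It states that a fractional fair assignment to a set $S$ can be rounded in polynomial time to a solution with 1 violation, using only pairs in its support.

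**Algorithm 1** LA-OVERSAMPLING

**Input:** An instance of GFkC, an auxiliary clustering $(P_1,\dots,P_k)$ and an integer $t$

**Output:** A solution $(S,\phi)$ with $|S|\le tk$

1. Draw $t$ independent uniform points from each $P_i$, and let $S$ be the set of drawn points.
2. By linear programming, find a fractional fair assignment to $S$ of least radius.
3. Round it to a mapping $\phi$ with 1 violation.
4. **return** $(S,\phi)$.

**Proof of Theorem 1.** A point drawn from $P_i$ lies outside $P_i^*$ with probability at most $\gamma$. Hence $S$ meets every $P_i^*$ with probability at least $(1-\gamma^t)^k\ge1-k\gamma^t$. In that case, sending each $P_i^*$ to a point of $S\cap P_i^*$ is fair and costs at most $2\tau_f$. So step 2 finds a radius of at most $2\tau_f$.

Without a predictor, we replace step 1. Find the least distance $\tau$ for which some $y\in\mathbb R_{\ge0}^C$ of total mass $k$ gives mass at least 1 to every ball of radius $\tau$. The optimal centers show that $\tau\le\tau_f$. Draw $\lceil k\ln(2k)\rceil$ points from the distribution $y/k$.

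The ball of radius $\tau$ around a given optimal center is missed with probability at most $(1-1/k)^{k\ln(2k)}\le1/(2k)$. If none of these $k$ balls is missed, send each optimal cluster to a drawn point in its ball. This costs at most $2\tau_f$, and it is fair because disjoint unions of fair clusters are fair. All steps take polynomial time. $\square$

## ■ C Missing Details of Subsection 3.1

A *Label Cover* instance is a bipartite graph $(A,B,E)$ with alphabets $\Sigma_A,\Sigma_B$ and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling $f$ satisfies $e=(a,b)$ if $\pi_e(f(a))=f(b)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

**Lemma 1** ([13, Theorem 11]; for the degrees see [14, Theorem 2.3]). *Given a 3CNF formula $\psi$ of size $N$ and $\epsilon>0$, one can construct in time $\mathrm{poly}(N)2^{\mathrm{poly}(1/\epsilon)}$ a bi-regular Label Cover instance with*
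$$|E|\le N^{1+o(1)}\mathrm{poly}(1/\epsilon),\qquad \log|\Sigma_A|\le\mathrm{poly}(1/\epsilon),\qquad|\Sigma_B|\le\mathrm{poly}(1/\epsilon).$$
*Its value is 1 if $\psi$ is satisfiable, and at most $\epsilon$ otherwise. If $\epsilon\ge1/\mathrm{polylog}(N)$, then the degrees $d_A,d_B$ are at most $\mathrm{poly}(1/\epsilon)$.*

**Lemma 2.** *Given $\psi$ and $t\le\log N$, there are integers $M\le N^{1+o(1)}\mathrm{poly}(t)$ and $w=2^{O(t)}$ with the following property. For every multiple $K$ of $M$, one can construct in time $\mathrm{poly}(N,K)2^{\mathrm{poly}(t)}$ a set system whose elements form $K$ blocks $U_1,\dots,U_K$ of size $w$, and whose sets form $2K$ parts $\Lambda_1,\dots,\Lambda_{2K}$, such that:*

- *if $\psi$ is satisfiable, then some choice of one set from each part covers all elements;*
- *otherwise, any collection of at most $5tK$ sets completely covers at most $K/8$ blocks.*

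**Proof.** Let $L=80t$, apply Lemma 1 with $\epsilon=1/(16L^2)$, and put $M=|E|$. Replace each $a\in A$ by $d_A$ clones and each $b\in B$ by $d_B$ clones. Replace each edge by all edges between the clones of its ends, with the same map. Then take $K/M$ disjoint copies.

The new graph has $K$ vertices on each side and is regular of degree $\Delta=d_Ad_B=\mathrm{poly}(t)$. Its value is unchanged. Indeed, giving each original vertex the label of a random clone, within a random copy, preserves the expected fraction of satisfied edges.

Let $\mathcal W\subseteq\{0,1\}^{\Sigma_B}$ contain an extension of every 0/1 pattern on at most $2L$ coordinates. There are at most $(2|\Sigma_B|+1)^{2L}$ patterns, and a random vector extends each one with probability at least $4^{-L}$. So the greedy algorithm finds such a family with
$$|\mathcal W|\le1+4^L\cdot2L\ln(2|\Sigma_B|+1)=2^{O(t)}.$$

The elements are the pairs $(e,\omega)$, where $e$ is an edge of the new graph and $\omega\in\mathcal W$. They are grouped into blocks by the right end of $e$, so $w=\Delta|\mathcal W|$. Each vertex gives a part, with one set for each of its labels. For $e=(a,b)$, the element $(e,\omega)$ lies in the set $(b,\sigma)$ if $\omega_\sigma=1$, and in the set $(a,\xi)$ if $\omega_{\pi_e(\xi)}=0$. It lies in no other sets. The sets of a labeling that satisfies all edges cover every element.

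Now let $\psi$ be unsatisfiable, and choose at most $5tK$ sets. This gives each vertex a list of labels. At most $K/16$ vertices have more than $L$ labels, and they touch at most a $1/16$ fraction of the edges.

Consider the remaining edges that are satisfied by some pair of listed labels. A random labeling from the lists satisfies each of them with probability at least $L^{-2}$. So they form at most an $\epsilon L^2=1/16$ fraction of all edges.

For every other edge $e=(a,b)$, the list of $b$ and the image under $\pi_e$ of the list of $a$ are disjoint sets of size at most $L$. Some $\omega\in\mathcal W$ is 0 on the first set and 1 on the second, and then $(e,\omega)$ is uncovered. Thus all $\Delta$ edges of a completely covered block are among the at most $K\Delta/8$ exceptional edges. There are at most $K/8$ such blocks.

Finding $\mathcal W$ takes time $2^{\mathrm{poly}(t)}$, and each part has $2^{\mathrm{poly}(t)}$ sets. The time bound follows. $\square$

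For variables with domain $\mathbb F_p$, a *literal* is a pair (variable, value), and a *clause* is a set of literals. We identify a partial assignment with its set of literals.

**Lemma 3.** *Given $\psi$ and a prime $p\ge64$, one can construct in time $\mathrm{poly}(N)2^{\mathrm{poly}(p)}$ a nonempty family of clauses, each of size at least $p$, on $V\le N^{1+o(1)}\mathrm{poly}(p)$ variables with domain $\mathbb F_p$, such that:*

- *if $\psi$ is satisfiable, then some assignment contains at least $p$ literals of every clause;*
- *otherwise, every partial assignment defined on at least $V/2$ variables contains a whole clause.*

**Proof.** Apply Lemma 1 with $\epsilon=1/(32p^2)$. Embed $\Sigma_B$ in $\mathbb F_p^r$, with $r\ge3$ as small as possible. Let $\mathcal F$ be the set of affine functions $\mathbb F_p^r\to\mathbb F_p$, so that $p^4\le|\mathcal F|\le\mathrm{poly}(p)$.

The variables are the pairs $(b,g)\in B\times\mathcal F$. A set of literals *sees* $(b,\sigma)$ if it contains the literal $((b,g),g(\sigma))$ for at least $p$ functions $g$.

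Let $\ell=\lceil12\ln(2|\Sigma_A|)\rceil$. Consider every $a\in A$ and every sequence of edges $e_j=(a,b_j)$, $j\in[\ell]$, with repetitions allowed. A set $R$ of literals on the variables of $b_1,\dots,b_\ell$ is declared a clause if, for every $\xi\in\Sigma_A$, it sees $(b_j,\pi_{e_j}(\xi))$ for some $j$. The set of all literals on these variables is a clause, and every clause has at least $p$ literals.

Suppose that a labeling $f$ satisfies all edges. Give the variable $(b,g)$ the value $g(f(b))$. Taking $\xi=f(a)$ in the definition shows that this assignment contains at least $p$ literals of each clause.

Now let $\psi$ be unsatisfiable, and let $y$ be a partial assignment on at least half of the variables. Call $b$ *dense* if $y$ is defined on at least a quarter of the variables of $b$. At least a third of $B$ is dense. Let $\mathcal L(b)$ be the set of labels $\sigma$ such that $y$ does not see $(b,\sigma)$.

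We claim that $|\mathcal L(b)|<8p^2$ for every dense $b$. Suppose not, and fix $8p^2$ labels in $\mathcal L(b)$. Under a uniform $g\in\mathcal F$, their values are uniform and pairwise independent. The number of them taking a given value has mean $8p$ and variance at most $8p$. By Chebyshev's inequality, it is zero with probability at most $1/(8p)$. So all $p$ values occur for at least $7/8$ of the functions $g$.

Hence, for at least $|\mathcal F|/8$ functions $g$, the value $y(b,g)$ is defined and equals $g(\sigma)$ for one of the fixed labels $\sigma$. One of these labels accounts for at least $|\mathcal F|/(64p^2)\ge p$ functions. That label is seen by $y$, a contradiction. This proves the claim.

Next we show that some $a\in A$ has the following property: for every $\xi\in\Sigma_A$, the assignment $y$ sees $(b,\pi_e(\xi))$ for at least $1/12$ of the edges $e=(a,b)$ at $a$. Otherwise, give each $a$ a label $\xi_a$ for which this fails. By bi-regularity, at least a fraction $1/3-1/12=1/4$ of the edges $e=(a,b)$ then have $b$ dense and $\pi_e(\xi_a)\in\mathcal L(b)$. Labeling each such $b$ uniformly from $\mathcal L(b)$ satisfies more than a $1/(32p^2)$ fraction of the edges in expectation. This contradicts Lemma 1.

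For this $a$, draw $\ell$ independent uniform edges $e_j=(a,b_j)$. The probability that some $\xi$ is seen on none of them is at most $|\Sigma_A|(11/12)^\ell\le1/2$. So for some sequence, the restriction of $y$ to the variables of $b_1,\dots,b_\ell$ is a clause.

It remains to bound the running time. We test at most $|A|\,d_A^{\ell}\,2^{\ell p|\mathcal F|}$ sets, and $\ell=\mathrm{poly}(p)$. If $p\le\log N$, then $d_A\le\mathrm{poly}(p)$. Otherwise $d_A\le|E|\le2^{O(p)}$. The time bound holds in both cases. $\square$

## ■ D Missing Details of Subsection 3.2

We describe the instance of Theorem 3 and then analyze its two cases.

**Parameters.** Let $T=40t$, and take $M$ and $w$ from Lemma 2. Choose a prime $p$ between $(T+1)\,w\binom{2qT}{T}$ and twice that number. Then
$$2qT(T+1)\le p\le q^{O(t)}.\tag{1}$$
Take $V$ and the clauses from Lemma 3. We choose $c_0$ and $\nu$ so that the hypotheses of Theorem 3 imply $t\le\log N$ and $k\ge20\max(M,V,p)$.

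Let $K$ be the largest multiple of $M$ with $4K+1\le k$, and let $D=k-3K-1$. Since $K\ge k/4-M\ge k/5$, we have
$$k\le5K,\qquad D\ge K\ge\max(V,p).\tag{2}$$
Build the set system of Lemma 2 for this $K$.

**Cells and candidates.** The indices $i\in[K]$ are called *cells*. The *candidates* of cell $i$ are the pairs $(i,v)$ with $v\in\mathbb F_p$.

Give each candidate $\kappa$ of cell $i$ an element $\mathrm{el}(\kappa)\in U_i$ and a set $X(\kappa)\subseteq[2qT]$ of size $T$. By the choice of $p$, we can do this so that every possible pair (element, set) is given to at least $T+1$ candidates of the cell.

Split the first $\lfloor K/V\rfloor V\ge K/2$ cells into copies of the variable set of Lemma 3. In each copy, literals are candidates. Let $\mathcal R$ be the family of all clauses of all copies. Let $s$ be the largest size of a clause, so that $s\ge p\ge q$.

**Sites.** Points will be placed on the vertices of the following graph, which we call *sites*.

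- There is one *sink*.
- Each cell has $2qT$ *core sites*, indexed by $[2qT]$. All core sites are adjacent to the sink.
- Each candidate $\kappa$ is a site. It is adjacent to the core sites of its cell whose index is not in $X(\kappa)$.
- Each set of the set system is a site, adjacent to every candidate $\kappa$ such that the set contains $\mathrm{el}(\kappa)$. Each part $\Lambda_j$ also has an *anchor*. The anchor and the set sites of $\Lambda_j$ form a clique.
- Each $z\in[D]$ has a *depot*, consisting of a *hub*, a *store*, and a *port* $(\kappa,z)$ for every candidate $\kappa$. The hub is adjacent to the store and to all ports of the depot. The port $(\kappa,z)$ is also adjacent to $\kappa$.

There are no other edges. We write $\Gamma[\kappa]$ for the set consisting of $\kappa$ and its neighbors.

**Points.** The colors are the pairs $h=(z,R)\in[D]\times\mathcal R$, so $m=D|\mathcal R|$. We say that depot $z$ *owns* the $m/D$ colors $(z,R)$. In the terminology of [1], a *fair-set* here consists of one point of each color. For an integer $u$ fixed below, place the following points.

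- One fair-set on each candidate, set site and hub. These sites are called *light*.
- $u$ fair-sets on each core site, and $qu$ fair-sets on each anchor.
- For each color $(z,R)$: $u$ points on each port $(\kappa,z)$ with $\kappa\in R$, then $(s+p-|R|)u$ points on the store of $z$, and $su$ points on every other store.
- $qZ$ fair-sets on the sink, where $Z$ is the number of points of each color placed so far. This number is the same for all colors.

The store and ports of a depot thus hold $(s+p)u$ points of each color it owns, and $su$ points of each other color.

Let $n_0$ be the number of points when $u=1$, and set $u=(6tn_0)^{\lceil1/\delta\rceil}$. There are at most $n_0\le u$ light sites, so they hold at most $um$ points in total. Also $n\le un_0$, which gives
$$n^{1-\delta}\le u\,n_0/u^{\delta}\le u/(6t).\tag{3}$$

For distinct points whose sites are at graph distance $\rho$, the distance $d$ is $\min\{3,\max\{1,\rho\}\}$. This is a metric. Ports that hold no points serve only to define distances.

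**The auxiliary clustering.** Its $K+2K+D+1=k$ clusters are:

- for each cell, the points on its core sites;
- for each part, the points on its anchor;
- for each depot, all its points except $pu$ arbitrary points of each color it owns;
- one cluster with all remaining points, including those on the sink.

Clusters of the first three kinds have equally many points of each color. So does $C$, and hence so does the last cluster. Therefore the auxiliary clustering is fair.

**Lemma 4.** *If $\psi$ is satisfiable, then $\tau_f=1$ and the auxiliary clustering has label error rate $1/q$.*

**Proof.** Use the assignment of Lemma 3 in every copy, and arbitrary values in the remaining cells. This selects one candidate $\kappa_i$ in each cell $i$. Also select one set from each part as in Lemma 2. Form $k$ clusters as follows.

- The cluster of cell $i$ is centered on $\kappa_i$. It takes the points on $\kappa_i$ and on the core sites adjacent to $\kappa_i$.
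- The cluster of a part is centered on its selected set. It takes the points on the anchor and on the set sites of that part. In addition, the points on each unselected candidate $\kappa$ go to one selected set that contains $\mathrm{el}(\kappa)$.
- The cluster of a depot is centered on the hub and takes the whole depot.
- The sink cluster is centered on the sink. It takes the sink and the remaining core sites.

Only the depot clusters are unfair. Each has a surplus of $pu$ points in every color it owns.

For each color $h=(z,R)$, choose $p$ selected candidates in $R$. They lie in distinct cells. For each such $\kappa_i$, make two moves:

1. Move the $u$ points of color $h$ on the port $(\kappa_i,z)$ to the cluster of cell $i$.
2. Move $u$ core points of color $h$ from that cluster to the sink cluster.

Each cell takes part at most once per color, so the required core points exist. The color counts of the cell clusters do not change. Each depot cluster is left with $su+1$ points of every color, and the sink cluster gains $pu$ points of every color. The clustering is now fair.

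Every point lies on the site of its center or on an adjacent site, so the cost is 1. This is optimal because $n>k$ and distinct points are at distance at least 1.

We now compare each cluster $P^*$ with the corresponding auxiliary cluster $P$.

- For a cell, $|P^*|=((2q-1)Tu+1)m\le2qTum=|P|$. Moreover $|P\setminus P^*|\le(T+1)um\le|P|/q$.
- For a part, $P\subseteq P^*$, $|P|=qum$ and $|P^*|\le(q+1)um$.
- For a depot, $|P|=|P^*|=(su+1)m\ge qum$. Both sets arise from the depot by deleting $pum/D\le um$ points, so $|P\setminus P^*|\le|P|/q$.
- For the sink, both clusters contain the $qZm$ points on the sink, and $n=(q+1)Zm$.

In every case $|P\cap P^*|\ge(1-1/q)\max(|P|,|P^*|)$. $\square$

Given a set $S$ of centers, call a candidate $\kappa$ *free* if no center lies on a site of $\Gamma[\kappa]$.

**Lemma 5.** *If $\psi$ is unsatisfiable and $|S|\le tk$, then some clause $R\in\mathcal R$ consists of free candidates.*

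**Proof.** By (2), $|S|\le5tK$. Define the *zone* of a cell as its core sites, its candidates, and all ports of those candidates. Zones are disjoint, so at most $K/8$ of them contain more than $T=40t$ centers. By Lemma 2, the set sites that contain a center completely cover at most $K/8$ blocks.

Let $i$ be a cell whose zone has at most $T$ centers and whose block $U_i$ is not completely covered. Choose an uncovered element of $U_i$. Choose a set $X\subseteq[2qT]$ of size $T$ that contains the index of every core site of cell $i$ holding a center.

At least $T+1$ candidates of the cell have this element and this set $X$. None of them is adjacent to a set site or core site that holds a center. Different candidates have different ports, so for at least one of them neither the candidate nor any of its ports holds a center. That candidate is free.

Hence at most $K/4$ cells have no free candidate. The copies of the variable set contain at least $K/2$ cells in total. So in some copy at least half of the cells have a free candidate. Choosing one free candidate in each of these cells gives a partial assignment. By Lemma 3, it contains a clause. $\square$

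**Lemma 6.** *If $\psi$ is unsatisfiable, then every solution with at most $tk$ centers and cost less than 3 has a cluster $O$ and a color $h$ with $|O\cap C_h|>|O|/m+n^{1-\delta}$.*

**Proof.** Distances are integers, so every point is assigned to a center whose site is within graph distance 2 of its own. Take $R$ from Lemma 5. The $D\ge K$ depots are disjoint, so some depot $z$ contains at most $5t$ centers. Let $S_z$ be the set of these centers, and let $h=(z,R)$.

Consider the $(s+p)u$ points of color $h$ on the store of $z$ and on the ports $(\kappa,z)$ with $\kappa\in R$. Every site within distance 2 of the store belongs to depot $z$. Every site within distance 2 of $(\kappa,z)$ belongs to depot $z$ or to $\Gamma[\kappa]$. Since each $\kappa\in R$ is free, all these points are assigned to $S_z$. In particular, $S_z$ is nonempty.

We next bound the total number of points assigned to $S_z$. Outside depot $z$, a center on the store reaches nothing, and a center on the hub reaches only candidates. A center on a port $(\kappa',z)$ reaches only $\Gamma[\kappa']$. So each point assigned to $S_z$ is of one of three kinds.

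- It lies on the store or a port of $z$. There are $sum+pum/D\le(s+1)um$ such points.
- It lies on a light site. There are at most $um$ such points.
- It lies on a core site or port adjacent to one of at most $5t$ candidates $\kappa'$. For each $\kappa'$, these core sites hold at most $2qTum$ points. The ports of $\kappa'$ hold at most $um$ points, because each color occurs on at most one of them.

By (1), $5t(2qT+1)+3\le p$. So the total is at most
$$\bigl(s+2+5t(2qT+1)\bigr)um\le(s+p-1)um .$$
Summing over the clusters $O$ with centers in $S_z$ gives
$$\sum_O\Bigl(|O\cap C_h|-\frac{|O|}{m}\Bigr)\ge(s+p)u-(s+p-1)u=u .$$
There are at most $5t$ terms, so one of them is at least $u/(5t)$. By (3), this exceeds $n^{1-\delta}$. $\square$

**Proof of Theorem 3.** Lemmas 4 and 6 give the two cases. If $\psi$ is unsatisfiable, then Lemma 6 also gives $\tau_f=3$. The auxiliary clustering is fair and all distances are at most 3, so it is then itself optimal. Thus it has label error rate $1/q$ in both cases.

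For the running time, the numbers of sites and colors are at most $k^{O(1)}2^{\mathrm{poly}(p)}$. The same bound therefore holds for $n_0$, and for $n\le un_0$ with constants depending on $\delta$. By (1), the polynomials in $p$ that occur here and in Lemmas 2 and 3 are $O(Q)$ once $c_0$ is large enough. So the construction takes time $k^{O(1)}2^{O(Q)}$. $\square$

**Proof of Theorem 2.** Let $c=1/(8c_0)$, and let $\psi$ have large size $N$. For the value of $k$ chosen below, put $t=t(k)$ and $q=\lceil1/\gamma(k)\rceil$. Then $3\le q\le\gamma^{-2}$, so $Q\le(\gamma^{-t})^{2c_0}$.

Build the instance of Theorem 3. Taking $\beta_h=1/m$ gives an instance of EGFkC, and taking $\beta_h=0$ gives one with only a common upper bound. Run the $(t,\gamma)$-algorithm. Accept if its output has at most $tk$ centers, cost less than 3, and additive violation $n^{1-\delta}$. For large $N$ we have $n^{1-\delta}\ge2$, so a satisfiable formula is accepted with probability at least $1/2$. An unsatisfiable formula is never accepted.

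For part 1, take $k=N^2$. Then $Q\le(\log k)^{1/4}$, so Theorem 3 applies and the whole procedure takes polynomial time.

For parts 2 and 3, take $k=\lceil N^{1+\eta}\rceil\le N^2$. Then $Q\le k^{\eta/4}\le N^{\eta/2}$, so Theorem 3 applies for large $N$. The construction time, and hence $n$, is $2^{O(N^{\eta/2})}$. A polynomial-time algorithm therefore decides 3SAT in time $2^{O(N^{\eta/2})}$, which proves part 2.

An algorithm as in part 3 decides 3SAT in time $2^{O(N^{1-\eta^2}+N^{\eta/2})}=2^{o(N)}$. By the sparsification lemma [18], this refutes randomized ETH. $\square$
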